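# Feasible limits of gradient descent on a smooth MPCC penalty are M-stationary for almost every start

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study a smooth penalty function for mathematical programs with complementarity constraints (MPCC) in $n$ variables. The relaxation parameter is an additional variable, the penalty parameter is fixed, and the function is minimized by the gradient method with small harmonic steps. We assume locally Lipschitz gradients, an objective bounded below, and bounded level sets. For all starting points outside a subset of $\mathbb R^{n+1}$ of Hausdorff dimension at most $n$, a feasible limit of the iterates is M-stationary. This requires no constraint qualification and no second-order condition. With the two usual smoothing functions, the iterates converge for semialgebraic or analytic data. Suppose that MPCC-MFCQ holds, the start lies below a prescribed penalty level, and the penalty parameter is large. Then all cluster points are feasible and, outside the same exceptional set, all are M-stationary. Two examples show that the dimension bound and the condition on the smoothing exponent are sharp.**

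***Index Terms*—Complementarity constraints, exact penalty, M-stationarity, gradient method, Hausdorff dimension.**

## I. Introduction

This paper concerns the problem

$$\begin{array}{ll}\min\limits_{x\in\mathbb R^n}& f(x)\\ \text{s.t.}& g(x)\le 0,\quad h(x)=0,\\ &0\le G(x)\perp H(x)\ge 0,\end{array}\tag{MPCC}$$

where $f$ is real valued and $g,h,G,H$ take values in $\mathbb R^q,\mathbb R^p,\mathbb R^m,\mathbb R^m$.

Under weak constraint qualifications, local minimizers are M-stationary. Smooth approximations usually deliver less. The relaxation of Scholtes [19] has C-stationary limits. Kanzow and Schwartz [14] showed that several relaxations designed for M-stationarity guarantee only weak stationarity when they are solved inexactly.

The known remedies ask more of the subproblem solver.

- Second-order conditions give M-stationarity under MPCC-LICQ [3], [19].
- A strengthened notion of approximate stationarity is used in [8].
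- The methods of [10], [13] keep the complementarity set explicit and use its discontinuous projection. From any start, their feasible cluster points are M-stationary under weak constraint qualifications. They use an outer loop in which the penalty parameter may diverge.
- Combinatorial steps give the stronger property of B-stationarity under suitable constraint qualifications [4], [17].

The smooth penalties closest to ours are those of [21], [22]. They round off the squared distance to the complementarity set, and yield C- or M-stationary limits according to the hypotheses made.

Abdallah and Haddou [1] combine the $\theta$-functions of [11] with the penalty of Huyer and Neumaier [12], which treats the relaxation parameter $t$ as a variable. Their main result, Theorem 5.4, concerns strong $\epsilon_k$-stationary points with $\sigma_k\to\infty$ and $\epsilon_k=o(t_k)$. At a cluster point that is feasible and satisfies MPCC-MFCQ, it states that $t_*=0$. The point is then M-stationary under a support condition on the multipliers of the $\theta$-constraints, and C-stationary otherwise.

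We keep the variable $t$ and the $\theta$-functions, modify the penalty, and analyse the iterates of the ordinary gradient method. Our Theorem 5.6 improves on [1] in three ways.

1. The parameter $\sigma$ is fixed. No subproblem is solved, and approximate stationarity is proved rather than assumed.
2. Outside a set of starts of codimension at least one, a feasible limit is M-stationary. Neither a constraint qualification nor a condition on the multipliers is needed.
3. Under MPCC-MFCQ, for large $\sigma$ and starts below a prescribed penalty level, feasibility is a conclusion. Outside the exceptional set, every cluster point is then M-stationary.

In exchange, we need locally Lipschitz gradients, the boundedness assumption (A) below, and a small first step. We claim no convergence rate. We know of no published result that obtains M-stationarity from plain gradient descent on one smooth function, even under MPCC-MFCQ.

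Saddle avoidance theorems such as [16], [18] do not apply here. Our limits lie on the boundary $t=0$, where the Hessian is unbounded, and they may be arbitrarily degenerate. We use a volume argument instead. Near a point that is C- but not M-stationary, the iteration expands one direction much faster than it contracts the others. Since the iteration is injective on a bounded set, few trajectories can sustain this expansion. The argument is in the spirit of the volume lemma of Bowen and Ruelle [5] and the dimension estimate of Douady and Oesterlé [7].

Section II recalls the definitions, Section III describes the smoothing, and Section IV gives the method. Section V contains the analysis and Section VI the examples.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $B(z,\delta)$ is an open ball, $s_+=\max(s,0)$, and $\operatorname{vol}$ is Lebesgue measure.

## II. Definitions and preliminaries

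Let

$$\mathcal L^r(x,\lambda)=rf(x)+g(x)^T\lambda^g+h(x)^T\lambda^h-G(x)^T\lambda^G-H(x)^T\lambda^H .$$

At a feasible point $x$, we call $\lambda=(\lambda^g,\lambda^h,\lambda^G,\lambda^H)$ *admissible* if, for all $i$,

$$\lambda_i^g\ge0,\qquad \lambda^g_ig_i(x)=\lambda_i^GG_i(x)=\lambda_i^HH_i(x)=0,\tag{II.1}$$

$$\lambda_i^G\lambda_i^H\ge0.\tag{II.2}$$

**Definition 2.1.** A feasible point $x$ is *C-stationary* if $\nabla_x\mathcal L^1(x,\lambda)=0$ for an admissible $\lambda$. It is *M-stationary* if, in addition, $\lambda$ can be chosen so that $\lambda_i^G$ and $\lambda_i^H$ are never both negative.

**Definition 2.2.** Condition (CQ) holds at a feasible point $x$ if the only admissible $\lambda$ with $\nabla_x\mathcal L^0(x,\lambda)=0$ is $\lambda=0$.

The standard MPCC-MFCQ imposes the same requirement on all $\lambda$ satisfying (II.1), so it implies (CQ). Condition (CQ) is essentially the basic Clarke constraint qualification of [21].

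We measure infeasibility by

$$V(x)=\max\{\|g(x)_+\|_\infty,\ \|h(x)\|_\infty,\ \|\min(G(x),H(x))\|_\infty\}.$$

The following assumption is in force throughout.

**(A)** The data have locally Lipschitz gradients, $f$ is bounded below, and $\{x: f(x)\le a,\ V(x)\le a\}$ is bounded for every $a\in\mathbb R$.

We use three standard facts [9].

- A locally Lipschitz map is differentiable almost everywhere, and its derivative vanishes almost everywhere on its zero set.
- If a Lipschitz map $T$ between spaces of equal dimension is injective on a measurable set $Y$, then $\operatorname{vol}T(Y)=\int_Y|\det DT|$.
- A family of balls with bounded radii has a countable disjoint subfamily whose fivefold enlargements cover its union.

## III. Smoothing the minimum with θ-functions

Let $\gamma:[0,\infty)\to[0,1)$ be of class $C^2$, with

$$\gamma(0)=0,\qquad\gamma'(0)=1,\qquad\gamma''<0,\qquad\lim_{s\to\infty}\gamma(s)=1,$$

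and with $\gamma''$ bounded and Lipschitz. Put $\theta(w,s)=\gamma(s/w)$ for $w>0$. Both functions used in [1] qualify:

$$\theta^1(w,s)=\frac{s}{s+w},\qquad \theta^2(w,s)=1-e^{-s/w}.$$

Define

$$\varphi(u,v,w)=\min(u,v)-\frac w2\bigl(1-\theta(w,|u-v|)\bigr).$$

This is a smoothing of Chen–Mangasarian type [6], and it satisfies

$$\min(u,v)-w/2\le\varphi(u,v,w)\le\min(u,v).\tag{III.1}$$

**Lemma 3.1.** The function $\rho(y)=|y|+1-\gamma(|y|)$ is of class $C^2$. Its second derivative is positive, bounded and Lipschitz, and $\rho'$ is a homeomorphism from $\mathbb R$ onto $(-1,1)$. With $y=(u-v)/w$ and $d=(1,-1,-y)^T$,

$$\partial_u\varphi=\frac{1-\rho'(y)}2,\qquad \partial_v\varphi=\frac{1+\rho'(y)}2,\qquad -\frac12\le\partial_w\varphi\le0,\qquad \nabla^2\varphi=-\frac{\rho''(y)}{2w}\,dd^T .$$

*Proof.* We have $\rho'(y)=\operatorname{sign}(y)(1-\gamma'(|y|))$ and $\rho''(y)=-\gamma''(|y|)$, and $\gamma'$ decreases from $1$ to $0$. This gives the claims on $\rho$.

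The formulas follow by differentiating $\varphi=(u+v)/2-w\rho(y)/2$. In particular,

$$-2\partial_w\varphi=1-\gamma(|y|)+|y|\gamma'(|y|).$$

This number lies in $[0,1]$, because $0\le s\gamma'(s)\le\gamma(s)<1$ by concavity. ∎

## IV. The penalization approach

### A. The penalty function

Fix an exponent $\nu\ge2$, and write $z=(x,t)$ with $t>0$. Let $(r_j(z))_j$ be the list of all the functions

$$g_i,\quad h_i,\quad -h_i,\quad -G_i,\quad -H_i,\quad \Phi_i(z):=\varphi(G_i(x),H_i(x),t^\nu).$$

For $\sigma>0$, set

$$\Delta(z)=\sum_j r_j(z)_+^2,\qquad f_\sigma(z)=f(x)+\frac{\Delta(z)}{2t^2}+\frac{\sigma^2t^2}{2}.\tag{IV.1}$$

This is a Huyer–Neumaier function in the variable $t^2$, and its gradient is locally Lipschitz on $\{t>0\}$. By (III.1), $\Delta(z)=0$ when $x$ is feasible, and always

$$V(x)\le\sqrt{\Delta(z)}+t^\nu/2.\tag{IV.2}$$

Put $\mu_j(z)=r_j(z)_+/t^2$. Then

$$\nabla_xf_\sigma=\nabla f+\sum_j\mu_j\nabla_xr_j,\qquad \partial_tf_\sigma=t(\sigma^2-\|\mu\|^2)+\sum_j\mu_j\partial_tr_j.\tag{IV.3}$$

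Only the $\Phi_i$ depend on $t$, and $-\frac\nu2t^{\nu-1}\le\partial_t\Phi_i\le0$.

Bounded multipliers correspond to violations of order $t^2$. The main theorem takes $\nu>2$, so that the smoothing width $t^\nu$ is of smaller order.

Let $\mu_i^G,\mu_i^H,\eta_i$ be the entries of $\mu$ attached to $-G_i,-H_i,\Phi_i$. Define $\lambda(z)$ by

$$\lambda^g=\frac{g_+}{t^2},\qquad\lambda^h=\frac h{t^2},\qquad\lambda_i^G=\mu_i^G-\eta_i\partial_u\varphi,\qquad\lambda_i^H=\mu_i^H-\eta_i\partial_v\varphi,$$

where the derivatives of $\varphi$ are taken at $(G_i(x),H_i(x),t^\nu)$. If $\eta_i>0$, then $G_i(x)$ and $H_i(x)$ are positive by (III.1), so $\mu_i^G=\mu_i^H=0$. Consequently

$$\nabla_xf_\sigma(z)=\nabla_x\mathcal L^1(x,\lambda(z)),\qquad\lambda_i^G\lambda_i^H\ge0,\qquad\|\lambda\|_1=\|\mu\|_1.\tag{IV.4}$$

### B. The algorithm

> **Algorithm.** Choose $\sigma>0$, $k_0\ge1$ and $z^0=(x^0,t_0)$ with $t_0>0$. For $k=0,1,\dots$, set
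> $$z^{k+1}=T_k(z^k):=z^k-\alpha_k\nabla f_\sigma(z^k),\qquad\alpha_k=\frac1{4\sigma^2(k+k_0)} .$$

## V. Convergence analysis

Fix a level $c>\inf f$, and put

$$D=c-\inf f,\qquad S=\{z:\ t>0,\ f_\sigma(z)<c\}.$$

On the open set $S$,

$$f(x)<c,\qquad\sigma^2t^2\le2D,\qquad\Delta(z)\le2Dt^2.\tag{V.1}$$

By (IV.2) and (A), $S$ is bounded.

The negative curvature created by the smoothing is described by the positive semidefinite matrix

$$A(z)=\frac{t^{2-\nu}}2\sum_{i=1}^m\eta_i\,\rho''(y_i)\,\xi_i\xi_i^T,$$

where

$$y_i=\frac{G_i(x)-H_i(x)}{t^\nu},\qquad\xi_i=\begin{pmatrix}\nabla G_i(x)-\nabla H_i(x)\\-\nu t^{\nu-1}y_i\end{pmatrix}.$$

We write $\chi(z)=\|A(z)\|$. The algorithm never computes these quantities.

### A. Limits of multipliers

The idea that a curvature bound excludes pairs of negative multipliers is familiar from [19]. We need the following form of it.

**Lemma 5.1.** Let $z^k=(x^k,t_k)$ be any sequence with $t_k>0$, $t_k\to0$ and $x^k\to x^*$, where $x^*$ is feasible.

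(i) If $\lambda(z^k)/s_k\to\lambda^*$ for some numbers $s_k>0$, then $\lambda^*$ is admissible at $x^*$.

(ii) If $\nu>2$, $\nabla_xf_\sigma(z^k)\to0$, and $\mu(z^k)$ and $\chi(z^k)$ are bounded, then $x^*$ is M-stationary.

*Proof.* (i) The conditions on $\lambda^g$ are clear, and (II.2) follows from (IV.4). Suppose $G_i(x^*)>0$. Then $H_i(x^*)=0$, so $\mu_i^G=0$ for large $k$ and $y_i\to+\infty$. Thus $\partial_u\varphi\to0$. Since $\eta_i/s_k$ is bounded by (IV.4), we get $\lambda_i^{*G}=0$. The case $H_i(x^*)>0$ is symmetric.

(ii) Along a subsequence, $\lambda(z^k)\to\lambda^*$. This limit is admissible and satisfies $\nabla_x\mathcal L^1(x^*,\lambda^*)=0$.

Suppose $\lambda_i^{*G}$ and $\lambda_i^{*H}$ are both negative. For large $k$ we then have $(\lambda_i^G,\lambda_i^H)=-\eta_i(\partial_u\varphi,\partial_v\varphi)$. Hence $\eta_i$ has a positive limit and $\partial_u\varphi$ has a limit in $(0,1)$. By Lemma 3.1, $y_i$ converges and $\rho''(y_i)$ has a positive limit. Now

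$$\chi(z^k)\ge\tfrac12t_k^{2-\nu}\eta_i\rho''(y_i)\|\nabla G_i(x^k)-\nabla H_i(x^k)\|^2,$$

and $t_k^{2-\nu}\to\infty$. Therefore $\nabla G_i(x^*)=\nabla H_i(x^*)$. We may thus replace the pair by $(\lambda_i^{*G}+\lambda_i^{*H},0)$ without losing admissibility or stationarity. Doing this for each such $i$ gives M-stationarity. ∎

### B. Estimates for the iteration

**Lemma 5.2.** There are constants $C\ge\max(1,D)$ and $b\ge1$ such that, for every $z=(x,t)\in S$:

(i) $\|\nabla f_\sigma(z)\|\le C/t$;

(ii) $t^2\nabla^2f_\sigma(z')\preceq CI$ for almost every $z'\in B(z,t/2)$;

(iii) the ball $U(z):=B(z,t^b/C)$ lies in $B(z,t/2)$, and $\|t^2\nabla^2f_\sigma(z')+A(z)\|\le C$ for almost every $z'\in U(z)$.

*Proof.* All $O$-constants below are independent of $z\in S$. The balls $B(z,t/2)$ lie in one bounded set, on which the gradients $\nabla r_j$ are bounded. For $z'=(x',t')\in B(z,t/2)$, we have $t/2<t'<3t/2$. By (V.1), we also have $r_j(z')_+=O(t)$. Thus $\mu=O(1/t)$, and (IV.3) gives (i).

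Let $e$ be the last coordinate vector. Almost everywhere on $\{r_j>0\}$, the Hessian of the $j$-th penalty term at $z'$ is

$$\frac{\nabla r_j\nabla r_j^T}{t'^2}-\frac{2r_j(\nabla r_je^T+e\nabla r_j^T)}{t'^3}+\frac{3r_j^2\,ee^T}{t'^4}+\mu_j\nabla^2r_j .$$

The first three terms are $O(t^{-2})$. On $\{r_j\le0\}$ the gradient of this penalty term vanishes, so its Hessian vanishes almost everywhere there.

The Hessians of the data are bounded almost everywhere on the set considered. By Lemma 3.1 and $\nu\ge2$,

$$\nabla^2\Phi_i=-\frac{\rho''(y_i)}{2t'^\nu}\,\xi_i\xi_i^T+O(1).$$

Summing the terms, we obtain

$$\nabla^2f_\sigma(z')=-A(z')/t'^2+O(t^{-2})\qquad\text{a.e. on }B(z,t/2).\tag{V.2}$$

Since $A\succeq0$, this proves (ii).

Every factor in the definition of $A(z')/t'^2$ is bounded and Lipschitz on $B(z,t/2)$, with constants bounded by a multiple of a fixed power of $1/t$. Hence $z'\mapsto A(z')/t'^2$ has Lipschitz constant $O(t^{-b})$ there, for some $b\ge1$. It differs from $A(z)/t^2$ by $O(1)$ when $\|z'-z\|<\min(t^b,t/2)$. Together with (V.2), this proves (iii) for large $C$. ∎

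Define the open sets

$$S_k=\{z\in S:\ 8C\alpha_k<t^2\}.$$

We consider starts in $S_0$. The constant $C$ does not depend on $k_0$. Hence any given point with $t>0$ belongs to $S_0$ if first $c$ and then $k_0$ are taken large enough.

**Lemma 5.3.** The map $T_k$ is injective on $S_k$ and sends $S_k$ into $S_{k+1}$. Let $z\in S_k$, $\omega=\alpha_k/t^2$ and $T_k(z)=(x^+,t^+)$. Then:

(i) $f_\sigma(T_k(z))\le f_\sigma(z)-\frac{\alpha_k}2\|\nabla f_\sigma(z)\|^2$;

(ii) $\alpha_{k+1}/(t^+)^2\le\omega$ and $(t^+)^{-2}\le t^{-2}+\omega(4\sigma^2-\|\mu(z)\|^2)$;

(iii) $T_k$ is Lipschitz on $U(z)$ with constant $e^{C\omega}(1+\omega\chi(z))$;

(iv) for every measurable $Y\subset U(z)\cap S_k$,
$$\operatorname{vol}T_k(Y)\ge e^{-2(n+1)C\omega}(1+\omega\chi(z))\operatorname{vol}Y .$$

*Proof.* We have $C\omega<1/8$. By Lemma 5.2(i), $\|T_k(z)-z\|<t/8$. By Lemma 5.2(ii) and mollification, the function $\frac C{2t^2}\|\cdot\|^2-f_\sigma$ is convex on $B(z,t/2)$. The step therefore decreases $f_\sigma$ by at least $\alpha_k(1-C\omega/2)\|\nabla f_\sigma(z)\|^2$, which proves (i).

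Suppose $T_k(z)=T_k(z')$ with $z,z'\in S_k$, and assume $t'\le t$. Then $\|z-z'\|<t/4$, and the same convexity gives

$$\|z-z'\|^2=\alpha_k\langle\nabla f_\sigma(z)-\nabla f_\sigma(z'),z-z'\rangle\le C\omega\|z-z'\|^2.$$

Hence $z=z'$.

By (IV.3), $t^+\ge(1+s)t$, where $s=\alpha_k(\|\mu\|^2-\sigma^2)$. In particular,

$$\frac{(t^+)^2}{t^2}\ge1-2\sigma^2\alpha_k\ge1-\frac1{k+k_0+1}=\frac{\alpha_{k+1}}{\alpha_k}.$$

This is the first part of (ii). With (i), it shows that $T_k(z)\in S_{k+1}$.

Next, $\alpha_k\sigma^2\le1/4$ and $\alpha_k\|\mu\|^2=\omega\Delta/t^2\le2D\omega\le1/4$, so $|s|\le1/4$. We have $(1+s)^{-2}\le1-s$ on $[0,1/4]$ and $(1+s)^{-2}\le1-4s$ on $[-1/4,0]$. In both cases

$$(1+s)^{-2}\le1+\alpha_k(4\sigma^2-\|\mu\|^2),$$

which completes (ii).

Finally, $DT_k=I-\omega t^2\nabla^2f_\sigma$ is symmetric almost everywhere. By Lemma 5.2(iii),

$$(1-C\omega)(I+\omega A(z))\preceq DT_k\preceq(1+C\omega)(I+\omega A(z))\qquad\text{a.e. on }U(z).$$

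These bounds give (iii). Since $1-C\omega\ge e^{-2C\omega}$ and $\det(I+\omega A(z))\ge1+\omega\chi(z)$, the lower bound and the area formula give (iv). ∎

For a trajectory starting in $S_0$, write

$$\omega_k=\frac{\alpha_k}{t_k^2},\qquad W_K=\sum_{k<K}\omega_k,\qquad\Pi_K=\prod_{k<K}\bigl(1+\omega_k\chi(z^k)\bigr).$$

The weights $\omega_k$ are nonincreasing and less than $1$. Since $t_k$ is bounded and $\alpha_k$ is harmonic,

$$W_K\to\infty,\qquad\log K=O(W_K).\tag{V.3}$$

Lemma 5.3(i) also gives

$$\sum_k\alpha_k\|\nabla f_\sigma(z^k)\|^2\le2D.\tag{V.4}$$

### C. The exceptional starting points

**Proposition 5.4.** The set

$$\mathcal N=\Bigl\{z^0\in S_0:\ \limsup_{K\to\infty}\frac{\log\Pi_K}{W_K}=\infty\Bigr\}$$

has Hausdorff dimension at most $n$. In particular, it has Lebesgue measure zero in $\mathbb R^{n+1}$.

*Proof.* By Lemma 5.3, $Z_K=T_{K-1}\circ\dots\circ T_0$ is a continuous injection of $S_0$ into $S_K\subset S$. Images of balls under it are countable unions of compact sets, hence measurable.

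Fix $\epsilon>0$. Let $\mathcal B_K$ be the family of balls $B\subset S_0$ whose radius $\delta$ satisfies

$$\delta\le1/K,\qquad\delta^{n+\epsilon}\le K^{-2}\operatorname{vol}Z_K(B).$$

*Step 1: each $z^0\in\mathcal N$ is the centre of a ball of $\mathcal B_K$ for infinitely many $K$.*

Using the trajectory of $z^0$, put

$$\delta_K=K^{-b}e^{-CW_K}\Pi_K^{-1},\qquad B_K=B(z^0,\delta_K).$$

Then $\delta_K\le1/K$, so $B_K\subset S_0$ for large $K$. For $k<K$ we have $t_k^2>8C\alpha_K$. Thus $t_k^b/C$ is at least a positive constant times $K^{-b/2}$, and it exceeds $K^{-b}$ for large $K$.

By induction on $k$, Lemma 5.3(iii) gives

$$Z_k(B_K)\subset B\bigl(z^k,\delta_Ke^{CW_k}\Pi_k\bigr)\subset B(z^k,K^{-b})\subset U(z^k)\qquad(k<K).$$

We can therefore apply Lemma 5.3(iv) at every step. If $\beta$ is the volume of the unit ball of $\mathbb R^{n+1}$, then

$$\operatorname{vol}Z_K(B_K)\ge e^{-2(n+1)CW_K}\,\Pi_K\,\beta\,\delta_K^{n+1}=\beta\,\delta_K^n\,K^{-b}e^{-(2n+3)CW_K}.$$

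By (V.3) and the definition of $\mathcal N$, there are infinitely many $K$ with

$$\delta_K^\epsilon\le\Pi_K^{-\epsilon}\le\beta K^{-b-2}e^{-(2n+3)CW_K}.$$

For all large such $K$, we have $B_K\in\mathcal B_K$.

*Step 2: covering.*

From $\mathcal B_K$, select a countable disjoint subfamily whose fivefold enlargements cover $\bigcup\mathcal B_K$. The images of the selected balls under $Z_K$ are disjoint subsets of $S$. Their radii therefore satisfy

$$\sum\delta^{n+\epsilon}\le K^{-2}\operatorname{vol}S .$$

For any $K_1$, Step 1 shows that the enlarged balls with $K\ge K_1$ cover $\mathcal N$. Their diameters are at most $10/K_1$. The sum of the $(n+\epsilon)$-th powers of these diameters is at most

$$10^{n+\epsilon}\operatorname{vol}(S)\sum_{K\ge K_1}K^{-2},$$

which tends to zero as $K_1\to\infty$. Hence $\mathcal N$ has zero $(n+\epsilon)$-dimensional Hausdorff measure for every $\epsilon>0$. ∎

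**Lemma 5.5.** Let $z^0\in S_0\setminus\mathcal N$, and put

$$p_k=\|\nabla f_\sigma(z^k)\|^2,\qquad q_k=\|\mu(z^k)\|^2+\log(1+\chi(z^k)).$$

Then

$$\sum_{k<K}\omega_kp_k=o(W_K),\qquad\sum_{k<K}\omega_kq_k=O(W_K).$$

*Proof.* By (V.4) and Kronecker's lemma, $\sum_{k<K}p_k=o(K)$. For each $\epsilon>0$, the partial sums of $p_k-\epsilon$ are thus bounded above by some $M_\epsilon\ge0$. Since $\omega_k$ is nonincreasing, summation by parts gives

$$\sum_{k<K}\omega_kp_k\le\epsilon W_K+M_\epsilon\omega_0.$$

This proves the first estimate.

Summing the second inequality of Lemma 5.3(ii) gives

$$\sum_{k<K}\omega_k\|\mu(z^k)\|^2\le4\sigma^2W_K+t_0^{-2}.\tag{V.5}$$

For $0\le\omega\le1$, concavity gives $\omega\log(1+\chi)\le\log(1+\omega\chi)$. Therefore

$$\sum_{k<K}\omega_k\log(1+\chi(z^k))\le\log\Pi_K=O(W_K),$$

because $z^0\notin\mathcal N$. ∎

Inequality (V.5) is the benefit of treating $t$ as a variable: it bounds the multipliers on average without any constraint qualification.

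### D. The main theorem

**Theorem 5.6.** Assume (A) and $\nu>2$. Fix $c>\inf f$, $\sigma>0$ and $k_0\ge1$, and run the algorithm from $z^0\in S_0$. The iterates are well defined and bounded. Let $\mathcal N$ be the set of Proposition 5.4, which has Hausdorff dimension at most $n$.

(i) *Without a constraint qualification.* Let $z^0\notin\mathcal N$. If all cluster points of $(x^k)$ are feasible, then at least one is M-stationary. If $x^k$ converges to a feasible point $x^*$, then $t_k\to0$ and $x^*$ is M-stationary.

(ii) *Convergence.* If each data function is semialgebraic or real analytic, and $\theta$ is $\theta^1$ or $\theta^2$, then $(z^k)$ converges for every $z^0\in S_0$.

(iii) *With a constraint qualification.* Suppose that (CQ), for instance MPCC-MFCQ, holds at every feasible point with $f(x)\le c$. There is $\bar\sigma$, independent of $k_0$ and $z^0$, such that for $\sigma\ge\bar\sigma$:

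- for every $z^0\in S_0$, we have $t_k\to0$ and every cluster point of $(x^k)$ is feasible;
- for every $z^0\in S_0\setminus\mathcal N$, every cluster point of $(x^k)$ is M-stationary.

*Proof.* By Lemma 5.3, the iterates stay in the bounded set $S$.

(i) Choose $M>\limsup_K W_K^{-1}\sum_{k<K}\omega_kq_k$. For each integer $j\ge1$, Lemma 5.5 shows that the weighted averages of $q_k+jp_k$ have upper limit less than $M$. Since $W_K\to\infty$, we have $q_k+jp_k<M$ for infinitely many $k$. Hence there is a subsequence along which

$$p_k\to0,\qquad q_k\le M,\qquad z^k\to(x^*,t_*).$$

The point $x^*$ is feasible by hypothesis. If $t_*>0$, then $\nabla f_\sigma(x^*,t_*)=0$ by continuity. But $\mu(x^*,t_*)=0$, so $\partial_tf_\sigma(x^*,t_*)=\sigma^2t_*>0$. Thus $t_*=0$, and Lemma 5.1(ii) shows that $x^*$ is M-stationary.

Along the same subsequence,

$$f_\sigma(z^k)=f(x^k)+\tfrac12t_k^2\bigl(\|\mu(z^k)\|^2+\sigma^2\bigr)\to f(x^*).$$

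By monotonicity, the whole sequence $f_\sigma(z^k)$ has this limit. If $x^k\to x^*$, then $\frac12\sigma^2t_k^2\le f_\sigma(z^k)-f(x^k)\to0$.

(ii) We follow the argument of [2], using Kurdyka's inequality [15, Theorem 1]. It states the following. Let $F$ be a positive $C^1$ function on a bounded open set, definable in an o-minimal structure. Then there are $\epsilon>0$ and a positive, increasing, definable $C^1$ function $\psi$ on $(0,\epsilon)$ such that

$$\psi'(F(z))\|\nabla F(z)\|\ge1\qquad\text{whenever }F(z)<\epsilon .$$

After shrinking $\epsilon$, we may take $\psi$ concave. Indeed, $\psi'$ is monotone near zero, and if it is nondecreasing we can replace $\psi$ by a linear function.

Since $S$ is bounded, the restriction of $f_\sigma$ to $S$ is definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ [20]. Let $f_\infty=\lim f_\sigma(z^k)$. If this value is attained by an iterate, Lemma 5.3(i) shows that the sequence is eventually constant.

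Otherwise, apply the inequality to $F=f_\sigma-f_\infty$ on $\{z\in S:f_\sigma(z)>f_\infty\}$. For large $k$, concavity and Lemma 5.3(i) give

$$\psi(F(z^k))-\psi(F(z^{k+1}))\ge\psi'(F(z^k))\,\frac{\alpha_k}2\|\nabla F(z^k)\|^2\ge\frac12\|z^{k+1}-z^k\| .$$

The sequence has finite length, so it converges.

(iii) *Step 1: a multiplier bound.* We claim that there are $\kappa,\sigma_1>0$ such that

$$\|\mu(z)\|\le\kappa\|\nabla_x\mathcal L^0(x,\lambda(z))\|\qquad\text{whenever }\sigma\ge\sigma_1\text{ and }f_\sigma(z)<c.\tag{V.6}$$

Otherwise, there are $\sigma_l\to\infty$ and points $\tilde z^l=(\tilde x^l,\tilde t_l)$ with $f_{\sigma_l}(\tilde z^l)<c$ that violate this inequality for $\kappa=l$. By (V.1) and (IV.2), $\tilde t_l\to0$ and $V(\tilde x^l)\to0$. By (A), a subsequence of $\tilde x^l$ converges to a feasible point $x^*$ with $f(x^*)\le c$.

Along a further subsequence, $\lambda(\tilde z^l)/\|\mu(\tilde z^l)\|_1$ converges to some $\lambda^*$. It satisfies $\|\lambda^*\|_1=1$ and $\nabla_x\mathcal L^0(x^*,\lambda^*)=0$. It is admissible by Lemma 5.1(i), which contradicts (CQ).

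*Step 2: decay of $t_k$.* The set $S$ shrinks as $\sigma$ grows. Let $L$ bound $\|\nabla f\|$ on $S$ for $\sigma=\sigma_1$, and choose $\bar\sigma\ge\sigma_1$ with

$$\bar\sigma^2\ge\max\{2D,\ 8\kappa^2L^2+2\nu^2m\}.$$

Let $\sigma\ge\bar\sigma$. On $S$ we have $t\le1$, so

$$\Bigl|\sum_j\mu_j\partial_tr_j\Bigr|\le\frac\nu2\,t\sqrt m\,\|\mu\|\le t(\|\mu\|^2+\nu^2m).$$

By (V.6), $\|\mu\|\le\kappa(L+\|\nabla f_\sigma\|)$. Substituting these bounds in (IV.3) gives

$$\partial_tf_\sigma\ge t\bigl(\tfrac12\sigma^2-4\kappa^2\|\nabla f_\sigma\|^2\bigr).$$

Therefore

$$t_{k+1}\le t_k\exp\bigl(-\tfrac12\sigma^2\alpha_k+4\kappa^2\alpha_k\|\nabla f_\sigma(z^k)\|^2\bigr).$$

Multiplying these inequalities and using (V.4), we obtain, with $M_1=e^{16\kappa^2D}$,

$$t_l^2\le M_1\Bigl(\frac{k+k_0}{l+k_0}\Bigr)^{1/4}t_k^2\qquad(l\ge k).\tag{V.7}$$

Thus $t_k\to0$. By (V.1) and (IV.2), $V(x^k)\to0$, so all cluster points are feasible.

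*Step 3: every cluster point is M-stationary.* Inequality (V.7) can be rewritten as

$$\omega_k\le M_1\Bigl(\frac{l+k_0}{k+k_0}\Bigr)^{3/4}\omega_l .$$

Summing over $k<l$ gives $W_l\le4M_1(l+k_0)\omega_l$. Since the weights are nonincreasing, every nonnegative sequence $(a_k)$ satisfies

$$\frac1K\sum_{k=K}^{2K-1}a_k\le\frac{4M_1(2K+k_0)}K\cdot\frac1{W_{2K}}\sum_{k<2K}\omega_ka_k .$$

Let $z^0\notin\mathcal N$. By Lemma 5.5, the mean of $p_k$ over $K\le k<2K$ tends to zero, and the mean of $q_k$ stays bounded. Each of the two sequences exceeds three times its mean on at most a third of these indices. We can therefore choose $k(K)\in[K,2K)$ so that $p_{k(K)}\to0$ and $q_{k(K)}$ is bounded.

By the Cauchy–Schwarz inequality and (V.4),

$$\|x^{k(K)}-x^K\|^2\le\Bigl(\sum_{k=K}^{2K-1}\alpha_k\Bigr)\sum_{k\ge K}\alpha_kp_k\le\frac1{4\sigma^2}\sum_{k\ge K}\alpha_kp_k\to0 .$$

Every cluster point of $(x^K)$ is thus a cluster point of $(x^{k(K)})$. Lemma 5.1(ii) shows that it is M-stationary. ∎

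**Remark 5.7.** In (iii), the level $c$ is fixed before $\sigma$, so the start must be nearly feasible when $\sigma$ is large. If a feasible point $\bar x$ with $f(\bar x)<c$ is known, then $S_0$ contains a neighbourhood of $(\bar x,t)$ for small $t$ and large $k_0$. Parts (i) and (ii) do not require a nearly feasible start.

## VI. Examples

The first example shows that the dimension bound is attained.

**Example 6.1.** Let $n=2$, $c=3$ and $\nu>2$, and consider the classical problem

$$\min\ (x_1-1)^2+(x_2-1)^2\quad\text{s.t.}\quad0\le x_1\perp x_2\ge0 .$$

Assumption (A) and MPCC-MFCQ hold. Take $\sigma\ge\bar\sigma$ and $k_0$ large. Then $S_0$ contains a point $(0,0,t)$, and hence a relatively open piece of the plane $\{x_1=x_2\}\subset\mathbb R^3$.

By symmetry, the iteration preserves this plane. All cluster points are feasible by Theorem 5.6(iii), so $x^k\to0$ for these starts. The only multiplier at the origin is $(\lambda^G,\lambda^H)=(-2,-2)$, so the origin is not M-stationary. The set of failing starts therefore has dimension exactly $n$.

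The second example shows that the theorem is false for $\nu=2$, even under MPCC-MFCQ.

**Example 6.2.** Let $\nu=2$, $c>0$ and $0<a<1/\rho''(0)$. Consider

$$\begin{array}{ll}\min&-a(2x_1+2x_2+x_3)+(\|x\|^2-1)_+^2\\ \text{s.t.}&x_3+x_1-x_2\le0,\quad x_3-x_1+x_2\le0,\\&0\le x_1\perp x_2\ge0 .\end{array}$$

Assumption (A) holds, and MPCC-MFCQ holds at every feasible point. At the origin, stationarity requires

$$\lambda_1^g+\lambda_2^g=a,\qquad\lambda^G=-2a+(\lambda_1^g-\lambda_2^g),\qquad\lambda^H=-2a-(\lambda_1^g-\lambda_2^g).$$

Thus $\lambda^G,\lambda^H\le-a$, and the origin is not M-stationary. We show that it attracts an open set of starts for every large $\sigma$, provided $k_0$ is large.

Put $\zeta=x/t^2$. For $\|x\|<1$, the homogeneity of $\varphi$ gives

$$f_\sigma(x,t)=t^2\bigl(P(\zeta)+\tfrac12\sigma^2\bigr),\qquad P(\zeta)=-a(2\zeta_1+2\zeta_2+\zeta_3)+\tfrac12\Delta(\zeta,1).$$

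The function $P$ is $C^2$ near $\zeta^*=(\frac12+4a,\frac12+4a,\frac a2)$, and $\nabla P(\zeta^*)=0$. Its Hessian there is the positive definite form

$$d\mapsto2d_3^2+\tfrac14(d_1+d_2)^2+2(1-a\rho''(0))(d_1-d_2)^2.$$

Choose a closed ball $Y$ with centre $\zeta^*$ and radius $\epsilon$ on which $\ell I\preceq\nabla^2P\preceq\ell'I$, with $\ell>0$. We have

$$\nabla_xf_\sigma=\nabla P(\zeta),\qquad\partial_tf_\sigma=t\bigl(\sigma^2+2P(\zeta)-2\zeta^T\nabla P(\zeta)\bigr).$$

For large $\sigma$ and $\zeta\in Y$, this and (IV.3) give $\frac12\sigma^2t\le\partial_tf_\sigma\le\sigma^2t$.

Let $R=\|\zeta^*\|+\epsilon$. Choose $\tau>0$ so small that $\tau^2R<1$, $4\sigma^2\tau^2R\le\ell\epsilon$, and the open set

$$\mathcal O=\{(t^2\zeta,t):\ \zeta\in\operatorname{int}Y,\ \tau/2<t<\tau\}$$

lies in $S$. For large $k_0$, we have $\mathcal O\subset S_0$ and $\omega_0\le1/\ell'$ on $\mathcal O$.

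Start in $\mathcal O$, and suppose that $\zeta^k\in Y$ and $t_k<\tau$. Then, for some $s_k\in[\frac12\sigma^2\alpha_k,\sigma^2\alpha_k]$,

$$t_{k+1}=(1-s_k)t_k,\qquad\zeta^{k+1}=(1-s_k)^{-2}\bigl(\zeta^k-\omega_k\nabla P(\zeta^k)\bigr).$$

Since $\omega_k\le1/\ell'$ and $(1-s_k)^{-2}-1\le4\sigma^2\alpha_k=4\sigma^2t_k^2\omega_k$, we obtain

$$\|\zeta^{k+1}-\zeta^*\|\le(1-\ell\omega_k)\epsilon+4\sigma^2\tau^2\omega_kR\le\epsilon .$$

By induction, $\zeta^k\in Y$ for all $k$. Since $\sum s_k=\infty$, we have $t_k\to0$, and so $x^k=t_k^2\zeta^k\to0$ for every start in $\mathcal O$.

## VII. Conclusion

Under (A), gradient descent with small harmonic steps on the single function (IV.1), with $\nu>2$, has only M-stationary feasible limits, apart from a set of starts of codimension at least one. The variable $t$ bounds the multipliers on average. The narrow smoothing forces volume expansion near points that are C- but not M-stationary. MPCC-MFCQ is needed only to guarantee feasibility and to cover every cluster point of a nonconvergent sequence. Convergence rates, line searches and numerical performance remain to be studied.
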